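# Minimax Bounds for Variance Estimation in Nonparametric Regression with Optional Replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated measurements allow the residual variance to be estimated at the root-$n$ rate however rough the mean function is, provided that the numbers of replicates are fixed in advance. We determine how far this proviso can be relaxed. At each of $n$ equally spaced design points, $m$ readings are compulsory. A bounded number of further readings are taken by an unknown stopping rule, which looks at the earlier readings at that point. Each rule lies within root mean square distance $\delta$ of a common translation-invariant protocol, the errors are normal, and the mean function is Hölder of order $\alpha\le1$. For $m=1$, the minimax mean squared error has order $n^{-1}+\min(n^{-4\alpha},\delta^2n^{-2\alpha})$. A departure of size $n^{-\alpha}$ thus removes the entire gain in rate due to replication. For $m\ge2$ and $\delta=n^{-\beta}$, we find the exact asymptotic minimax constant away from three boundary lines. It takes four different values, and when $2\alpha+\beta<1/2$ it is attained by discarding every optional reading. The matching upper bounds come from simple difference-based estimators, whose rates need only four moments of the errors.

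KEY WORDS: Difference-based estimator; Dropout; Minimax lower bound; Repeated measurements; Residual variance; Stopping rule.

## 1 Introduction

We study the estimation of $\sigma^2$ in the model

$$Y_{ij}=f(x_i)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i. \tag{1}$$

Here $x_i=i/n$, and the errors are independent copies of a variable $\varepsilon$ with mean zero and variance $\sigma^2$. For some $0<\alpha\le1$ and $L>0$, the function $f$ belongs to

$$\mathcal F(\alpha,L)=\{f:\ |f(x)-f(x')|\le L|x-x'|^\alpha\ \text{ for all }x,x'\in[0,1]\}.$$

The case $m_i\equiv1$ is well understood. Difference-based estimators were developed by Rice (1984) and Hall, Kay & Titterington (1990), among others. For smooth $f$, efficient versions were obtained by Müller, Schick & Wefelmeyer (2003), Tong & Wang (2005) and Tong, Ma & Wang (2013). Over $\mathcal F(\alpha,L)$, the minimax mean squared error (MSE) has order $n^{-1}+n^{-4\alpha}$; see Wang, Brown, Cai & Levine (2008) and Shen, Gao, Witten & Han (2020). The latter paper shows that the near ties in a random design improve this rate. Recent advances in that direction are due to Aronow & Lopatto (2026) and Dobriban, Mukherjee, Robins & Wang (2026).

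Exact ties were treated by Dai, Ma, Tong & Zhu (2015). With $K\ge2$ readings at every point, their sample variance estimator has MSE

$$\frac1n\left\{\frac{\mathrm{Var}(\varepsilon^2)}{K}+\frac{2\sigma^4}{K(K-1)}\right\} \tag{2}$$

for every $f$. When $f$ has a bounded second derivative, their sequencing estimator removes the second term, and they identify the first term as the efficiency bound. They also define estimators for unequal $m_i$ and leave the theory of that case open.

In all of this work the design is independent of the errors. Unequal counts, however, often arise because a surprising reading was repeated, or because a series was abandoned after its first few values. Then $m_i$ is a stopping time. Such a mechanism is ignorable for likelihood inference (Rubin 1976), so one might expect it to do little harm. Data-dependent cluster and sample sizes have been studied by Hoffman, Sen & Weinberg (2001), Molenberghs et al. (2014) and Kirichenko & Grünwald (2020). We know of no minimax theory for $\sigma^2$ in (1) when the counts depend on the responses.

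This paper gives such a theory. We allow the stopping rule at each point to differ by $\delta$ from a common protocol. A departure of this size can bias the pooled sample variance by order $\delta$. We reduce the bias to order $\delta n^{-\alpha}$. With one compulsory reading, we prove that the resulting rate can be improved only where the rate without replicates is already better. With two or more compulsory readings and normal errors, we find four exact minimax constants. For a balanced protocol, the first two are the constants of the sequencing and sample variance estimators. The other two describe a partial and then a total loss of the information in the optional readings. Both losses occur while $\delta$ still tends to zero polynomially.

Several ingredients come from earlier work. Products of two differences sharing an observation were used by Du & Schick (2009) and Liitiäinen, Corona & Lendasse (2010). Subtracting an average cross product from an average square is the symmetric sums method of Koch (1967). Biases that are products of two small quantities are familiar from Robins, Li, Tchetgen & van der Vaart (2008). Hiding part of the variance in a moment-matched random mean is the method of Wang et al. (2008). That method fails with fixed replicates, because the random mean makes them correlated. Our main step is a choice of stopping rules that erases this correlation. It uses the splitting of posterior distributions known from Aumann & Maschler (1995) and Kamenica & Gentzkow (2011).

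Section 2 defines the replication rules and the estimators, and bounds their risks. Section 3 gives the matching lower bounds. Section 4 contains examples, and Section 5 lists what remains open. The proofs are in the Appendices.

## 2 Main Results

### 2.1 Replication Rules

Fix integers $1\le m<K$, and let $Y_{i1},\dots,Y_{iK}$ be the potential readings at $x_i$. A *rule* is a collection $\pi=(\pi_m,\dots,\pi_{K-1})$ of measurable functions $\pi_k:\mathbb R^k\to[0,1]$. The first $m$ readings are always taken. After $k$ readings $y_1,\dots,y_k$, with $m\le k<K$, another is taken with probability $\pi_k(y_1,\dots,y_k)$, and otherwise the series ends. Point $x_i$ has its own rule $\pi^{(i)}$ and its own independent randomization. We observe the count $m_i$ and the readings taken.

A *protocol* is a rule $p$ that is unchanged when the same constant is added to all readings. Examples are taking all $K$ readings, drawing the count by lot, and taking a third reading when the first two disagree. We fix a protocol and say that the rules are *within $\delta$ of $p$*, where $0\le\delta\le1$, if

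$$E\big\{\pi^{(i)}_k(Y_{i1},\dots,Y_{ik})-p_k(Y_{i1},\dots,Y_{ik})\big\}^2\le\delta^2\qquad\text{for all }i,k. \tag{3}$$

The expectation is over the potential readings. Every collection of rules is within $1$ of $p$.

Let $N$ be the count at a generic design point, and let $E_p$ denote expectation under the protocol. Put

$$\mu=E_pN,\qquad \nu=E_pN(N-1),\qquad \nu_0=m(m-1).$$

These numbers do not depend on $f$. For normal errors they are continuous functions of $\sigma^2$. We assume throughout that $\mu>m$ for normal errors, so that the protocol does call for optional readings. When $m=1$, this says that the constant $p_1$ is positive.

### 2.2 Product Method

Choose an integer bandwidth $1\le b\le\sqrt n$. For $b<i\le n-b$, define

$$\bar Y_i^{\pm}=\frac1b\sum_{s=1}^bY_{i\pm s,1},\qquad D_{ijk}=(Y_{ij}-\bar Y_i^-)(Y_{ik}-\bar Y_i^+).$$

The two averages use first readings only, so the rules do not affect them. With $i$ ranging over $b<i\le n-b$, let

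$$A=\frac{\sum_i\sum_{j\le m_i}D_{ijj}}{\sum_im_i},\qquad 
B=\frac{\sum_i\sum_{j\ne k\le m_i}D_{ijk}}{\sum_im_i(m_i-1)},\qquad 
B_0=\frac{\sum_i\sum_{j\ne k\le m}D_{ijk}}{(n-2b)\nu_0}.$$

The sums over $j\ne k$ are over ordered pairs, and $B=0$ if its denominator vanishes. The statistic $A$ estimates $\sigma^2$ plus a term due to the roughness of $f$. Both $B$ and $B_0$ estimate that term. Our four estimators are

$$\hat\sigma^2_{\rm I}=A,\qquad \hat\sigma^2_{\rm II}=A-B,\qquad \hat\sigma^2_{\rm III}=A-B_0,\qquad \hat\sigma^2_{\rm IV}=\frac1n\sum_{i=1}^ns_i^2,$$

where $s_i^2$ is the sample variance of the $m$ compulsory readings at $x_i$. The last two require $m\ge2$. None of the four uses the protocol or the rules.

It matters that squares and cross products are summed before any division by the counts. The sums are then stopped martingales, to which Wald's identities apply. A separate sample variance of all the readings at each point does not have this property.

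### 2.3 Bounds on the MSE

**Theorem 1.** *Assume that $f\in\mathcal F(\alpha,L)$, that $E\varepsilon^4\le M$, and that the rules are within $\delta$ of $p$. Put $r=L(b/n)^\alpha$. Then, for all large $n$,*

$$\mathrm{MSE}(\hat\sigma^2_{\rm I})\le C(n^{-1}+r^4),\qquad \mathrm{MSE}(\hat\sigma^2_{\rm II})\le C(n^{-1}+\delta^2r^2),\qquad \mathrm{MSE}(\hat\sigma^2_{\rm III})\le C(n^{-1}+\delta^2r^4).$$

*The second bound requires $\delta\le p_1/2$ if $m=1$, and the third requires $m\ge2$. The constant $C$ and the threshold for $n$ depend only on $K,L,M$ and, if $m=1$, on $p_1$.*

The MSE of $\hat\sigma^2_{\rm IV}$ is given by (2) with $K$ replaced by $m$, whatever the rules are.

## 3 Optimal Bounds under Optional Replication

In this section the errors are normal, and $\sigma^2$ lies in a compact interval $\Theta\subset(0,\infty)$ of positive length. Define

$$R_n(\delta)=\inf_{\hat\sigma^2}\ \sup\ E(\hat\sigma^2-\sigma^2)^2.$$

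The supremum is over $\sigma^2\in\Theta$, $f\in\mathcal F(\alpha,L)$ and all rules within $\delta$ of $p$. The infimum is over all estimators. They may use $p,\delta,\alpha,L$ and $\Theta$, but not the rules $\pi^{(i)}$.

### 3.1 Exact Constants

**Theorem 2.** *Assume normal errors, and let $\delta=n^{-\beta}$ with $0<\beta\le\infty$, where $\beta=\infty$ means $\delta=0$. In each case of the table below,*

$$\lim_{n\to\infty}nR_n(\delta)=\max_{\sigma^2\in\Theta}\Psi(\sigma^2).$$

| Case | Conditions | $\Psi(\sigma^2)$ |
|---|---|---|
| I | $\alpha>1/4$ | $2\sigma^4/\mu$ |
| II | $\alpha<1/4$ and $\alpha+\beta>1/2$ | $2\sigma^4(1/\mu+1/\nu)$ |
| III | $m\ge2$, $\alpha<1/4$ and $\alpha+\beta<1/2<2\alpha+\beta$ | $2\sigma^4(1/\mu+1/\nu_0)$ |
| IV | $m\ge2$ and $2\alpha+\beta<1/2$ | $2\sigma^4(1/m+1/\nu_0)=2\sigma^4/(m-1)$ |

*In each case, the estimator with the same numeral and $b=\lceil\log n\rceil$ satisfies $n\,\mathrm{MSE}-\Psi(\sigma^2)\to0$, uniformly in $\sigma^2$, $f$ and the rules. The same conclusions hold if (3) is replaced by $\sup_y|\pi_k^{(i)}(y)-p_k(y)|\le\delta$ for all $i,k$.*

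The constants have the form of (2). The first denominator counts the usable squares at a design point, and the second counts the usable ordered pairs. As $\delta$ grows, the optional readings first stop supplying pairs and then stop supplying squares. Since $R_n(\delta)$ is nondecreasing in $\delta$, the limit in Case IV also holds for every fixed $\delta>0$ when $m\ge2$ and $\alpha<1/4$.

### 3.2 One Compulsory Reading

When $m=1$ there are no compulsory pairs, and the rate itself can change.

**Theorem 3.** *Assume normal errors and $m=1$. Then, for all large $n$ and uniformly in $0\le\delta\le1$,*

$$R_n(\delta)\asymp n^{-1}+\min\big(n^{-4\alpha},\ \delta^2n^{-2\alpha}\big).$$

*The rate is attained with $b=1$, by $\hat\sigma^2_{\rm I}$ if $\delta\ge n^{-\alpha}$ and by $\hat\sigma^2_{\rm II}$ otherwise.*

For $\alpha<1/4$, root-$n$ estimation is therefore possible if and only if $\delta=O(n^{\alpha-1/2})$. For $\delta\ge n^{-\alpha}$, the rate is that of a design with no replicates.

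The following calculation motivates the proofs. Write $\phi_v$ for the $N(0,v)$ density. Draw $\theta=f(x_i)$ from $N(0,t)$, and give the errors variance $v-t$. The first reading $y$ is then $N(0,v)$, as it would be for $f=0$ and variance $v$. A compulsory second reading would reveal $t$ through its correlation with the first. Suppose instead that the second reading is taken with probability proportional to

$$\phi_v(y)/\phi_{v-t}(y-\theta).$$

Among the repeated points, $\theta$ is now independent of $y$, so the second reading is a fresh $N(0,v)$ variable. For each fixed $f$, the decision depends only on a reading already seen. It describes an operator who has some idea of what to expect at $x_i$, and who is slightly more inclined to repeat a reading that conflicts with it. The normal prior and the density ratio are both unbounded, so the proofs use a bounded version of this construction.

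### 3.3 Control Limits and Known Rules

The loss also occurs for simple nonrandomized rules. On the other hand, it can disappear when the rules are known.

**Theorem 4.** *Assume normal errors, $m=1$, $K=2$ and $\alpha<1/4$. Let $\sigma^2$ range over $\Theta$ and $f$ over $\mathcal F(\alpha,L)$.*

*(i) Suppose that the second reading is taken exactly when $Y_{i1}>c_i$. Let the unknown limits $c_1,\dots,c_n$ be restricted only by the requirement that the expected number of second readings be at least $n/5$. Then the minimax MSE has order $n^{-4\alpha}$.*

*(ii) Fix $0<\delta<1/2$, and suppose that $\sup_y|\pi_1^{(i)}(y)-1/2|\le\delta$ for all $i$. Among estimators that do not use the rules, the minimax MSE has order $n^{-4\alpha}$. If the rules are known, then*

$$\frac1n\sum_{i:\,m_i=2}\frac{(Y_{i1}-Y_{i2})^2}{2\pi^{(i)}_1(Y_{i1})} \tag{4}$$

*is unbiased with variance $O(n^{-1})$, uniformly over all functions $f$.*

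In (ii), the rules enter the likelihood through a factor free of $(f,\sigma^2)$. The slower rate therefore applies to every procedure that ignores this factor. This includes maximum likelihood, and Bayes procedures whose prior for $(f,\sigma^2)$ does not depend on the rules. Robins & Ritov (1997) found the analogous phenomenon for a population mean with known sampling probabilities.

## 4 Examples

**Balanced design with dropout.** Let $p_k\equiv1$, so that $\delta=0$ is the balanced model of Dai et al. (2015). Then $\mu=K$ and $\nu=K(K-1)$. Case I gives their efficiency bound for normal errors. Case II shows that their sample variance estimator is asymptotically minimax when $\delta=0$ and $\alpha<1/4$. For $\delta>0$, the expected fraction of incomplete series is at most $K\delta$.

Take $K=10$ and $m=2$. On their scale $Kn\,\mathrm{MSE}/(2\sigma^4)$, the four constants are $1$, $10/9$, $6$ and $10$. For $\alpha=0.1$, the last three apply when $\beta>0.4$, $0.3<\beta<0.4$ and $\beta<0.3$, respectively. A vanishing fraction of dropouts can thus make eight of the ten replicates useless to first order.

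**A third reading after a disagreement.** Let $m=2$ and $K=3$, with $p_2=1\{|y_1-y_2|>d\}$. If the disagreement has probability $\eta$, then $\mu=2+\eta$ and $\nu=2+4\eta$. At $\eta=1/2$, the four values of $\Psi/\sigma^4$ are $0.8$, $1.3$, $1.8$ and $2$.

**The pooled sample variance.** Let $m=1$, $K=2$ and $p_1=1$, with normal errors. Take $\pi_1^{(i)}(y)=1-\delta\,1\{|y-f(x_i)|>\sigma\}$. The pooled estimator of Dai et al. (2015, Section 5.1) averages $(Y_{i1}-Y_{i2})^2/2$ over the repeated points. It equals

$$\sigma^2-\frac{\delta\,E(\varepsilon^2-\sigma^2)_+}{2\{1-\delta P(|\varepsilon|>\sigma)\}}+O_p(n^{-1/2}).$$

It loses the root-$n$ rate as soon as $\delta\sqrt n\to\infty$, even for constant $f$. By Theorem 1, $\hat\sigma^2_{\rm II}$ with $b=1$ keeps that rate for $\delta\le\min(1/2,n^{\alpha-1/2})$.

## 5 Conclusion

The protection that replicates give against a rough mean depends on how the decision to replicate is made. For normal errors, we have found the minimax rate with one compulsory reading and the minimax constant with several.

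Theorem 2 does not give the constants on the boundaries between its cases, which lie on the lines $\alpha=1/4$, $\alpha+\beta=1/2$ and $2\alpha+\beta=1/2$. For a specified non-normal error law we have only upper bounds. The choice among the four estimators uses knowledge of the case, and we have not studied data-driven choices. Our upper bounds do not cover rules that look at other design points.

## Appendix 1: Proof of Theorem 1

Throughout the Appendices, $n$ is large, and $c,C$ are positive constants that do not depend on $n,b,\delta,f$ or the rules. At a generic design point, put

$$S_k=\sum_{j\le k}\varepsilon_j,\qquad G=\sum_{j\le N}(\varepsilon_j^2-\sigma^2),\qquad H=\sum_{j\ne k\le N}\varepsilon_j\varepsilon_k,\qquad H_0=\sum_{j\ne k\le m}\varepsilon_j\varepsilon_k.$$

**Lemma 1.** *(i) Under every rule, $S_N$, $G$, $H$ and $H_0$ have mean zero.*

*(ii) Write $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_K)$. If $\pi$ is within $\delta$ of $p$, then for every square-integrable $h$,*

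$$|E_\pi h(N,\boldsymbol\varepsilon)-E_ph(N,\boldsymbol\varepsilon)|\le K^2\delta\max_k\{Eh(k,\boldsymbol\varepsilon)^2\}^{1/2}.$$

*(iii) For normal errors,*

$$E_p(N-1)S_N=E_pGH=E_pGH_0=0,\qquad E_pG^2=2\sigma^4\mu,\quad E_pH^2=2\sigma^4\nu,\quad E_pH_0^2=2\sigma^4\nu_0.$$

*Proof.* (i) The event $\{N\ge k\}$ is determined by the randomization and $\varepsilon_1,\dots,\varepsilon_{k-1}$. Hence

$$S_N=\sum_k1\{N\ge k\}\varepsilon_k,\qquad G=\sum_k1\{N\ge k\}(\varepsilon_k^2-\sigma^2),\qquad H=2\sum_k1\{N\ge k\}S_{k-1}\varepsilon_k$$

are sums of martingale differences. So is $H_0$, which consists of the first $m$ terms of $H$.

(ii) The probability $P_\pi(N=k\mid\boldsymbol\varepsilon)$ is a product of factors $\pi_j$ or $1-\pi_j$. It differs from $P_p(N=k\mid\boldsymbol\varepsilon)$ by at most $\sum_j|\pi_j-p_j|$. Apply the Cauchy–Schwarz inequality and sum over $k$.

(iii) For normal errors, $S_k$ is independent of the differences among $\varepsilon_1,\dots,\varepsilon_k$. Under a protocol it is therefore independent of $\{N=k\}$ and of $\{N>k\}$. The first fact gives $E_p(N-1)S_N=0$. The second gives $E_pH^2=4\sigma^4\sum_k(k-1)P_p(N\ge k)=2\sigma^4\nu$. The remaining identities follow from the orthogonality of martingale differences and $E\varepsilon^3=0$. ∎

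Write $f(x_i)-\bar Y_i^\pm=e_i^\pm=\theta_i^\pm-\xi_i^\pm$, where

$$\theta_i^\pm=\frac1b\sum_{s=1}^b\{f(x_i)-f(x_{i\pm s})\},\qquad \xi_i^\pm=\frac1b\sum_{s=1}^b\varepsilon_{i\pm s,1}.$$

Then $|\theta_i^\pm|\le r\le L$. Put $\tau=(n-2b)^{-1}\sum_i\theta_i^-\theta_i^+$, so that $|\tau|\le r^2$. Each statistic $T$ in the table below has the form

$$T=\frac{\sum_iX_i}{\sum_iW_i},\qquad X_i=U_i+V_i(e_i^-+e_i^+)+W_ie_i^-e_i^+,$$

where $(U_i,V_i,W_i)$ is the value of $(U,V,W)$ at $x_i$.

| $T$ | $U$ | $V$ | $W$ |
|---|---|---|---|
| $A-\sigma^2$ | $G$ | $S_N$ | $N$ |
| $B$ | $H$ | $(N-1)S_N$ | $N(N-1)$ |
| $B_0$ | $H_0$ | $(m-1)S_m$ | $\nu_0$ |

**Lemma 2.** *Let $w=E_pW$ and $\kappa=E_pV$. Under the conditions of Theorem 1,*

$$E\Big(T-\tau-\frac1{nw}\sum_iU_i\Big)^2\le\frac Cn\Big(\frac1b+r^2+\delta^2+\kappa^2\Big)+C\Delta^2,$$

*where $\Delta=\delta r$ for $T=B$, and $\Delta=\delta r^2$ in the other two cases.*

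*Proof.* We have $\sum_i(X_i-\tau W_i)=\sum_iU_i+Z_1+Z_2+Z_3+Z_4$, where

$$\begin{aligned}
Z_1&=\sum_i\{V_i(\theta_i^-+\theta_i^+)+W_i(\theta_i^-\theta_i^+-\tau)\},&
Z_2&=-\sum_i(EV_i)(\xi_i^-+\xi_i^+),\\
Z_3&=-\sum_i(V_i-EV_i)(\xi_i^-+\xi_i^+),&
Z_4&=\sum_iW_i(\xi_i^-\xi_i^+-\theta_i^-\xi_i^+-\theta_i^+\xi_i^-).
\end{aligned}$$

By Lemma 1, $EV_i=\kappa+O(\delta)$ and $EW_i=w+O(\delta)$. Unless $T=B$, we even have $EV_i=\kappa=0$.

(i) The terms of $Z_1$ are independent, so $\mathrm{Var}(Z_1)\le Cnr^2$. By definition, $\sum_i(\theta_i^-\theta_i^+-\tau)=0$. For each $s\le b$, the sum

$$\sum_i\big[\{f(x_i)-f(x_{i-s})\}-\{f(x_{i+s})-f(x_i)\}\big]$$

telescopes to at most $2s$ terms, each bounded by $r$. Thus $|\sum_i(\theta_i^-+\theta_i^+)|\le2br$, and

$$|EZ_1|\le Cn\Delta+2|\kappa|br\le Cn\Delta+C|\kappa|\sqrt n.$$

(ii) The variable $Z_2$ is a linear form in the errors $\varepsilon_{l1}$, with coefficients bounded by $2\max_i|EV_i|$. Hence $EZ_2^2\le Cn(\kappa^2+\delta^2)$.

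(iii) The terms $(V_i-EV_i)\xi_i^-$ are martingale differences in increasing order of $i$. The terms $(V_i-EV_i)\xi_i^+$ are martingale differences in decreasing order. Hence $EZ_3^2\le Cn/b$.

(iv) The variables $W_i,\xi_i^-,\xi_i^+$ are independent. Each term of $Z_4$ therefore has mean zero and variance at most $C(b^{-2}+r^2/b)$. Terms whose indices differ by more than $2b$ are independent. Hence $EZ_4^2\le Cn(1/b+r^2)$.

It remains to treat the denominator. We have $w\ge c$ and $EW_i\ge c$. This is immediate except when $T=B$ and $m=1$, and then $EW_i\ge2(p_1-\delta)\ge p_1$. Let $\Omega=\{|\sum_i(W_i-EW_i)|\le n^{2/3}\}$. On $\Omega$,

$$\sum_iW_i\ge cn,\qquad \Big|\frac1{\sum_iW_i}-\frac1{nw}\Big|\le\frac{C(\delta+n^{-1/3})}n.$$

Since $E(\sum_iU_i)^2\le Cn$ and $n^{-2/3}\le1/b$, parts (i)–(iv) give the stated bound for the contribution of $\Omega$.

On $\Omega^c$ we use $|T|\le\sum_i|X_i|$, which holds because the $W_i$ are nonnegative integers. For each $i$, the event $\Omega^c$ implies

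$$\Big|\sum_{l:\,|l-i|>b}(W_l-EW_l)\Big|>n^{2/3}/2.$$

This last event is independent of $(X_i,U_i)$. By Hoeffding's inequality, its probability is at most $2\exp(-cn^{1/3})$. As $EX_i^2+EU_i^2\le C$, the contribution of $\Omega^c$ is at most $Cn^2\exp(-cn^{1/3})\le C/(nb)$. ∎

*Proof of Theorem 1.* We have $|\kappa|\le C$ and $E(\sum_iU_i)^2\le Cn$, so Lemma 2 gives $E(T-\tau)^2\le C(n^{-1}+\Delta^2)$. For $\hat\sigma^2_{\rm I}$, use $|\tau|\le r^2$. In $\hat\sigma^2_{\rm II}$ and $\hat\sigma^2_{\rm III}$, the term $\tau$ cancels. ∎

## Appendix 2: Proof of Theorem 2

**Upper bounds.** For normal errors, $\kappa=0$ by Lemma 1. With $b=\lceil\log n\rceil$, the quantities $1/b$, $r$ and $\delta$ tend to zero. Moreover, $r^2=o(n^{-1/2})$ in Case I, $\delta r=o(n^{-1/2})$ in Case II, and $\delta r^2=o(n^{-1/2})$ in Case III. By Lemma 2, the estimation error is $n^{-1}\sum_i\psi_i$ plus a remainder with second moment $o(1/n)$, where $\psi$ is

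$$G/\mu,\qquad G/\mu-H/\nu,\qquad G/\mu-H_0/\nu_0,$$

respectively. The $\psi_i$ are independent. By Lemma 1, they have mean zero and second moment $\Psi(\sigma^2)+O(\delta)$. All these bounds are uniform. In Case IV, $n\,\mathrm{MSE}(\hat\sigma^2_{\rm IV})=2\sigma^4/(m-1)$ exactly.

**Construction of the rules.** Put $\rho=Ln^{-\alpha}/2$, which we may assume is at most $1$. Fix a set $\mathcal Z\subset[-1,1]$ of $J\ge3$ points. Any values $f(x_i)=\rho z_i$ with $z_i\in\mathcal Z$ satisfy the Hölder condition on the design. They extend to a member of $\mathcal F(\alpha,L)$ by $f(x)=\min_i\{\rho z_i+L|x-x_i|^\alpha\}$.

Let $\|\cdot\|$ be the maximum norm, and let $\mathcal E_k=\{y\in\mathbb R^k:\|y\|\le1/\rho\}$. Suppose that we are given an error variance $u$ and strictly positive probability vectors on $\mathcal Z$: a prior $g_0$, and targets $g_k(\cdot\mid y)$ for $m\le k<K$, measurable in $y\in\mathcal E_k$. Define the probability vectors

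$$\begin{aligned}
g_m^*(z\mid y)&\propto g_0(z)\prod_{j\le m}\phi_u(y_j-\rho z),\\
g_k^*(z\mid y)&\propto g_{k-1}(z\mid y_1,\dots,y_{k-1})\,\phi_u(y_k-\rho z),\qquad k>m.
\end{aligned}$$

The next lemma shows that the decision to continue can move the posterior from $g_k^*$ to $g_k$.

**Lemma 3.** *Let $q$ be a rule with $q_k=0$ outside $\mathcal E_k$ and $q_kg_k\le g_k^*$ on $\mathcal E_k$. For each $z\in\mathcal Z$, define a rule by*

$$\pi_k^z(y)=q_k(y)\frac{g_k(z\mid y)}{g_k^*(z\mid y)}\quad\text{on }\mathcal E_k,\qquad \pi_k^z=0\quad\text{elsewhere}. \tag{5}$$

*Draw $z$ from $g_0$, and take $N(\rho z,u)$ readings under $\pi^z$. Then the observed record has the law of the following process.*

*(a) The first $m$ readings have density $\sum_zg_0(z)\prod_{j\le m}\phi_u(y_j-\rho z)$.*

*(b) After $k$ readings $y$, the series continues with probability $q_k(y)$.*

*(c) If it continues, the next reading has density $\sum_zg_k(z\mid y)\phi_u(\cdot-\rho z)$.*

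*Proof.* Part (a) is clear, and the posterior of $z$ after $m$ readings is $g_m^*$. Suppose that the posterior given $N\ge k$ and the first $k$ readings is $g_k^*$. Outside $\mathcal E_k$ the series stops. On $\mathcal E_k$, the conditional probability that the label is $z$ and the series continues is $g_k^*(z)\pi_k^z=q_kg_k(z)$. Summing over $z$ gives (b). The posterior given continuation is $g_k$, which gives (c). By Bayes' formula, the posterior after the next reading is $g_{k+1}^*$. This completes the induction. ∎

A vector on $\mathcal Z$ is determined by its moments of orders $0,\dots,J-1$, and these can be prescribed freely. There is therefore a unique $J\times J$ matrix $\Lambda$ such that

$$\sum_z(\Lambda g)(z)P(z)=\frac12\sum_zg(z)P''(z) \tag{6}$$

for every vector $g$ and every polynomial $P$ of degree less than $J$. Taking $P=1$ shows that $e^{s\Lambda}$ preserves total mass.

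Fix $v$ in the interior of $\Theta$, and real numbers $a_0,a_1$. From now on, constants may depend on $v,J,a_0,a_1$. Let $\gamma_0$ be uniform on $\mathcal Z$, and let $\gamma_k(z\mid y)\propto\prod_{j\le k}\phi_v(y_j-\rho z)$ be the ordinary posterior. We use the following family, indexed by $t$:

$$u=v+t,\qquad g_0=e^{a_0t\Lambda/\rho^2}\gamma_0,\qquad g_k(\cdot\mid y)=e^{a_1t\Lambda/\rho^2}\gamma_k(\cdot\mid y). \tag{7}$$

**Lemma 4.** *There are constants $c_0,C_0>0$ with the following property. If $|t|\le t_n\le c_0\rho^2$, then $g_0$, and $g_k(\cdot\mid y)$ for $y\in\mathcal E_k$, are strictly positive probability vectors, and on $\mathcal E_k$,*

$$\max_z\left|\frac{g_k(z\mid y)}{g_k^*(z\mid y)}-1\right|\le\omega_k(y):=C_0t_n\left\{\frac{1+\|y\|}{\rho}+\frac{|a_0-a_1|}{\rho^2}\right\}.$$

*Proof.* On $\mathcal E_k$ we have $|\rho zy_j|\le1$, so the entries of $\gamma_k$ are bounded below by a positive constant. Both matrix exponentials in (7) equal $I+O(t_n/\rho^2)$. For small $c_0$, the entries of $g_0$ and $g_k$ are therefore bounded below as well, and $v+t\ge v/2$.

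Let $k>m$, and put $Q=e^{a_1t\Lambda/\rho^2}$. Let $D_t$ be the diagonal matrix with entries $\exp\{(\rho zy_k-\rho^2z^2/2)/(v+t)\}$. These entries are bounded above and below, and

$$D_t-D_0=O(t_n),\qquad D_0-I=O\{\rho(1+\|y\|)\}.$$

Consequently,

$$D_0Q-QD_0=(D_0-I)(Q-I)-(Q-I)(D_0-I)=O\{t_n(1+\|y\|)/\rho\}.$$

Now $D_0\gamma_{k-1}=s\gamma_k$ for a scalar $s$. Hence

$$D_tg_{k-1}=D_tQ\gamma_{k-1}=sg_k+O\{t_n(1+\|y\|)/\rho\}.$$

The left side is proportional to $g_k^*$, and its entries are bounded above and below. Its total mass is $s$, up to an error of the displayed order. Normalizing shows that $g_k-g_k^*$ has that order too. Since $g_k^*\ge c$, the bound follows.

For $k=m$, let $D_t$ be the product of the matrices for the first $m$ readings, and replace $g_{k-1},\gamma_{k-1}$ by $g_0,\gamma_0$. The only additional error comes from $g_0=Q\gamma_0+O(|a_0-a_1|t_n/\rho^2)$. ∎

Now choose

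$$q_k=\frac{p_k\,1_{\mathcal E_k}}{1+\omega_k}. \tag{8}$$

This rule does not depend on $t$, and it satisfies the conditions of Lemma 3. On $\mathcal E_k$, the rules (5) obey

$$0\le p_k-\pi_k^z\le2\omega_k. \tag{9}$$

Independent $N(\rho z,v+t)$ readings fall outside $\mathcal E_k$ with probability at most $Ce^{-c/\rho^2}$. So, for every $z$ and every $|t|\le t_n$, the rule $\pi^z$ is within

$$Ct_n\left(\frac1\rho+\frac{|a_0-a_1|}{\rho^2}\right)+Ce^{-c/\rho^2} \tag{10}$$

of $p$.

**Lower bounds.** We need the Fisher information of the densities in Lemma 3.

**Lemma 5.** *Fix an integer $d\ge1$ and a real number $a$. For a vector $g$ on $\mathcal Z$, put $g^t=e^{at\Lambda/\rho^2}g$, and define*

$$h_t(y)=\sum_zg^t(z)\prod_{j\le d}\phi_{v+t}(y_j-\rho z),\qquad 
\ell_d(y)=\frac{(1+a)\sum_j(y_j^2-v)+a\sum_{j\ne k}y_jy_k}{2v^2}.$$

*As $(\rho,t)\to0$, the function $(\partial_th_t)^2/h_t$ converges in $L^1(\mathbb R^d)$ to $\ell_d^2\prod_j\phi_v(y_j)$. The convergence is uniform over all $g$ for which $g^t$ is a probability vector. In particular, the Fisher information tends to $\{d(1+a)^2+d(d-1)a^2\}/(2v^2)$.*

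*Proof.* Put $F(y,\theta)=\prod_j\phi_{v+t}(y_j-\theta)$. Then

$$\partial_th_t=\sum_zg^t(z)\,\partial_tF(y,\rho z)+\frac a{\rho^2}\sum_z(\Lambda g^t)(z)F(y,\rho z).$$

The vector $\Lambda g^t$ is bounded. By (6), its moments of orders $0,1,2$ are $0,0,1$. By Taylor's formula, the second term equals

$$\frac a2\,\partial_\theta^2F(y,0)+O\Big(\rho\sup_{|\theta|\le\rho}|\partial_\theta^3F(y,\theta)|\Big).$$

Thus $h_t/F(y,0)\to1$ and $\partial_th_t/F(y,0)\to\ell_d(y)$ for each $y$, uniformly in $g$. Both $F(y,0)/h_t$ and $|\partial_th_t|/F(y,0)$ are at most $Ce^{C\|y\|}$, and $F(y,0)\le C\prod_j\phi_{2v}(y_j)$. Dominated convergence gives the first claim. The second follows by computing the variance of $\ell_d$ under independent $N(0,v)$ readings. ∎

We use the van Trees inequality (Gill & Levit 1995) with the squared cosine prior. Suppose that $n$ i.i.d. records have a density that is continuously differentiable in $t\in[-t_n,t_n]$, with support free of $t$, a centred score, and information $I_n(t)$ per record. Then every estimator satisfies

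$$\sup_{|t|\le t_n}E_t(\hat\sigma^2-v-t)^2\ge\Big\{n\sup_{|t|\le t_n}I_n(t)+10/t_n^2\Big\}^{-1}. \tag{11}$$

Take $t_n=n^{-1/2}\log n$, so that $10/t_n^2=o(n)$. In each case below we draw $z_1,\dots,z_n$ independently from $g_0$ in (7), and set $f(x_i)=\rho z_i$ and $\sigma^2=v+t$. The records are then i.i.d., and the domination in Lemma 5 justifies differentiation under the integral sign. If all rules used are within $\delta$ of $p$, the risk under this mixture is at most the supremum in the definition of $R_n(\delta)$.

It therefore suffices to arrange that $I_n(t)\to1/\Psi(v)$ uniformly in $|t|\le t_n$. We shall use

$$\min_a\{x(1+a)^2+x'a^2\}=(1/x+1/x')^{-1},\qquad x,x'>0. \tag{12}$$

*Cases I and II.* Use the rule $p$ at every point. The density of a record of length $k$ is $P_p(N=k\mid y)h_t(y)$, where $h_t$ is as in Lemma 5 with $d=k$, $a=a_0$ and $g=\gamma_0$. The first factor is free of $t$ and at most one. Lemmas 5 and 1(iii) give

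$$I_n(t)\to\frac{E_p\{(1+a_0)G+a_0H\}^2}{4v^4}=\frac{\mu(1+a_0)^2+\nu a_0^2}{2v^2}.$$

In Case I, take $a_0=0$. Then $g_0=\gamma_0$, so this choice is valid for every $\alpha$ and $\delta$. In Case II, $t_n=o(\rho^2)$, so $g_0$ is a probability vector for any fixed $a_0$. Choose $a_0$ by (12).

*Cases III and IV.* Again $t_n=o(\rho^2)$. At $x_i$, use the rule $\pi^{z_i}$ given by (5), (7) and (8). In Case III we take $a_0=a_1$, and (10) is $o(\delta)$ because $\alpha+\beta<1/2$. In Case IV, (10) is $o(\delta)$ for any fixed $a_0,a_1$, because $2\alpha+\beta<1/2$. The rules are therefore within $\delta$ of $p$.

By Lemma 3, the continuation probabilities of the mixture do not depend on $t$. Its score is the score of (a) plus the conditional scores of (c) for the optional readings taken. These terms are martingale differences, so their variances add. Apply Lemma 5 with $d=m$ to (a), and with $d=1$ to (c), uniformly in the past readings. Also $E_tN\to\mu$, by Lemma 1(ii) and the continuity of $\mu$ in the variance. Hence

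$$I_n(t)\to\frac{m(1+a_0)^2+\nu_0a_0^2+(\mu-m)(1+a_1)^2}{2v^2}.$$

In Case III, the numerator is $\mu(1+a_0)^2+\nu_0a_0^2$, and (12) gives the required value. In Case IV, take $a_1=-1$ and $a_0=-1/m$, which makes the numerator $m-1$.

In all four cases, (11) yields $\liminf nR_n(\delta)\ge\Psi(v)$ for every interior point $v$ of $\Theta$. The function $\Psi$ is continuous, so this matches the upper bound.

**The supremum norm.** The upper bounds remain valid for this smaller class of rules, and the lower bounds in Cases I and II use only $p$. In Cases III and IV, (9) gives $|\pi_k^z-p_k|\le\delta$ for $\|y\|\le\log n$. Redefine $\pi_k^z=p_k$ for $\|y\|>\log n$. This changes the law of the data by at most $Cn\exp(-c\log^2n)=o(1/n)$ in total variation. Estimators may be assumed to take values in $\Theta$, so their risks change by $o(1/n)$. ∎

## Appendix 3: Proof of Theorem 3

The upper bound follows from Theorem 1 with $b=1$. The condition $\delta\le p_1/2$ holds for large $n$ whenever $\delta<n^{-\alpha}$.

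The argument for Case I gives $R_n(\delta)\ge R_n(0)\ge c/n$. This proves the lower bound when $\delta<n^{-1/2}$, so assume that $\delta\ge n^{-1/2}$. Use the construction (5), (7), (8) with

$$J>\max(2,1/\alpha),\qquad a_0=a_1=-1,\qquad t_n=c_1\rho\min(\rho,\delta).$$

For a small constant $c_1\le\min(c_0,1)$ and all large $n$, the quantity (10) is at most $\delta$. Let $P_0$ and $P_1$ be the mixture laws of the whole data set for $t=0$ and $t=t_n$. We show that their total variation distance $\mathrm{TV}(P_0,P_1)$ tends to zero.

Let $g$ be either $\gamma_0$ or $\gamma_k(\cdot\mid y)$ with $y\in\mathcal E_k$, and put $s=t_n/\rho^2\le1$. Let $X$ have law $g$. Let $X'$ be the sum of a variable with law $e^{-s\Lambda}g$ and an independent $N(0,s)$ variable. Convolution with $N(0,s)$ acts on polynomials as $\exp(\frac s2\,d^2/dz^2)$. By (6), $X$ and $X'$ therefore have the same moments of orders less than $J$. Their absolute moments of order $J$ are bounded.

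Since $m=1$, each density in Lemma 3(a) and (c) has the form $E\phi_v(\cdot-\rho X)$ when $t=0$, and $E\phi_v(\cdot-\rho X')$ when $t=t_n$. Taylor's formula in $L^1$ gives

$$\Big\|\phi_v(\cdot-\theta)-\sum_{l<J}\frac{(-\theta)^l}{l!}\phi_v^{(l)}\Big\|_1\le\frac{|\theta|^J}{J!}\|\phi_v^{(J)}\|_1 .$$

The two densities thus differ by at most $C\rho^J$ in $L^1$. The continuation probabilities $q_k$ are the same under both laws. Coupling the readings one at a time, we obtain

$$\mathrm{TV}(P_0,P_1)\le CnK\rho^J\to0. \tag{13}$$

For every real $x$, $(x-v)^2+(x-v-t_n)^2\ge t_n^2/2$. Integrating against $\min(dP_0,dP_1)$ shows that the larger of the two risks of any estimator is at least

$$\frac{t_n^2}4\{1-\mathrm{TV}(P_0,P_1)\}. \tag{14}$$

Hence $R_n(\delta)\ge c\min(n^{-4\alpha},\delta^2n^{-2\alpha})$. Together with the bound $c/n$, this proves the theorem. ∎

## Appendix 4: Proof of Theorem 4

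Theorem 1 with $\delta=1$ and $b=1$ shows that $\hat\sigma^2_{\rm I}$ has MSE $O(n^{-4\alpha})$ under all rules. For the lower bounds, we use Appendix 3 with $t_n=c_1\rho^2$. The proof of (13) applies to any rule $q$ that satisfies the conditions of Lemma 3 for both $t=0$ and $t=t_n$.

We may also alter the rules $\pi_1^z$ freely outside $[-\log n,\log n]$. The probability that some first reading falls there tends to zero, so this changes $P_0$ and $P_1$ by $o(1)$ in total variation.

(i) For small $c_1$, Lemma 4 gives $g_1\le2g_1^*$ on $\mathcal E_1$. We may therefore take $q_1=\frac12F\,1_{\mathcal E_1}$, where $F$ is the standard Cauchy distribution function. On $[-\log n,\log n]$, we have $(\log F)'\ge c/\log^2n$. On the same interval, $g_1(z\mid y)$ and $g_1^*(z\mid y)$ are bounded below, and their derivatives in $y$ are $O(\rho)$. By (5), $\pi_1^z$ is continuous and increasing there. Extend it from this interval to a continuous distribution function on $\mathbb R$.

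Given the $z_i$, draw the limits $c_i$ independently from these distribution functions. Averaging the rule $1\{y>c_i\}$ over $c_i$ recovers $\pi_1^{z_i}(y)$. The two resulting mixtures are therefore still at distance $o(1)$.

Given all $(z_i,c_i)$, the expected number of second readings is $\sum_iP(Y_{i1}>c_i\mid z_i,c_i)$. Under either prior, its terms are i.i.d. and lie in $[0,1]$. By Lemma 3(b), their mean tends to $\frac12\int F\phi_v=1/4$. The sum thus exceeds $n/5$ with prior probability tending to one. Conditioning both priors on this event changes the mixtures by $o(1)$, and (14) gives the lower bound $cn^{-4\alpha}$.

(ii) Take $p_1=1/2$, and let $q_1$ be given by (8). By (9), $|\pi_1^z(y)-1/2|\le C\rho\log n\to0$ for $|y|\le\log n$. Set $\pi_1^z=1/2$ elsewhere. These rules belong to the stated class for large $n$, and (14) gives the lower bound $cn^{-4\alpha}$.

Finally, (4) is an average of $n$ independent terms, with a zero term at each unrepeated point. Given the potential readings, $1\{m_i=2\}$ has mean $\pi_1^{(i)}(Y_{i1})$. Each term therefore has mean $E(\varepsilon_1-\varepsilon_2)^2/2=\sigma^2$. Its second moment is at most $E(\varepsilon_1-\varepsilon_2)^4/\{4(1/2-\delta)\}$, which does not depend on $f$. ∎
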